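# Rounding a Policy to $m$ Randomizations Is as Accurate as Sampling It $m$ Times, up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed policy in a Markov decision process can always be replaced by a stationary one, but the replacement may randomize in every state. We show that, in any finite discounted MDP, any policy can be rounded to a stationary policy with at most $m$ randomizations, at essentially the cost of observing $m$ independent samples from its occupancy measure. The rounding is random and does not depend on the rewards. Under every convex loss, its expected error is at most that of an absolute constant times the difference of two independent $m$-sample empirical distributions. No logarithm is lost, and the constant does not depend on the states, the actions or the discount factor. The theorem holds for every intersection of a probability simplex with an affine subspace, and the order $m$ is optimal. It is an existence result: we make no claim about running time.

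## 1. Introduction

An apprenticeship learning algorithm must produce one policy that does well for a whole class of reward functions. The algorithms of Abbeel & Ng (2004) and Syed & Schapire (2008) do so by mixing several deterministic policies. Syed, Bowling & Schapire (2008) sought an apprentice that is easier to describe, and used occupancy measures to convert any mixture into a stationary policy of equal value.

The conversion has a price. A mixture makes one random choice, while the equivalent stationary policy may randomize wherever two components disagree. We ask how much of this randomization is needed.

For a fixed list of $k$ rewards, the classical answer is that $k$ randomizations preserve all the values (Ross, 1989; Altman, 1999). This says little when the reward class is large, infinite or unknown. In an MDP with one state there is a much better answer. Draw $m$ actions from the policy and play their empirical distribution. This is Maurey's method (Pisier, 1981), and every statistical guarantee for $m$ samples applies to it. With more than one state it fails, because an empirical distribution need not satisfy the Bellman flow constraints. There is one constraint per state, and their number may far exceed $m$.

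Our main contribution is to show that these constraints cost only a constant factor. Every policy can be rounded to $m$ randomizations so that the error is dominated, in convex order, by a constant multiple of the symmetrized error of $m$ samples. Bounds for empirical distributions therefore become bounds for nearly deterministic stationary policies. This covers Rademacher, kernel, Wasserstein and matrix-norm bounds, including distribution-dependent ones, and one rounding satisfies them all.

The proof uses a random walk inside the flow polytope. A Bernstein inequality for the walk is easy to obtain, but it is not enough. For example, a sample from a very diffuse distribution has largest atom of order $1/m$, and exponential tail bounds miss this by a logarithm. Our main technical contribution is a way to control such effects for all reward classes at once. We record the correlations that the walk creates between coordinates, and bound them with a spectral barrier. We then show that a sample from the final point can be thinned until these correlations are harmless on all of its subsets.

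In related work, Reis & Rothvoss (2022) improved Maurey's bounds for particular norms, without side constraints. Bansal (2019) combined concentration with exact linear constraints, when their number is at most a fixed fraction of the number of fractional variables. That slack is absent once a policy randomizes in few of its states. Feinberg & Piunovskiy (2019) removed randomization entirely for atomless MDPs with finitely many rewards.

We borrow several ideas. The walk is in the style of Lovett & Meka (2015). Repeated reweighting by a partial coloring or its negative appears in Reis & Rothvoss (2020), and resolvent barriers come from Batson, Spielman & Srivastava (2012). Our final minimax step resembles that of Dadush, Garg, Lovett & Nikolov (2019). We also rely on theorems of Bednorz & Martynek (2022) and Park & Pham (2024), stated in Section 4.

## 2. Preliminaries

Consider an MDP with finite state and action sets, initial distribution $\alpha$, transition probabilities $\theta$ and discount factor $\gamma<1$. The *normalized occupancy measure* of a policy $\pi$ is
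$$x_{sa}=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a).$$
The value of $\pi$ for a reward function $R$ is $V_R(\pi)=\langle R,x\rangle/(1-\gamma)$.

The occupancy measures of stationary or mixed policies are exactly the probability vectors satisfying the Bellman flow constraints
$$\sum_a x_{sa}=(1-\gamma)\alpha_s+\gamma\sum_{s',a}x_{s'a}\theta_{s'as}.\tag{1}$$
Each solution is realized by the stationary policy $\pi_{sa}\propto x_{sa}$ (Syed, Bowling & Schapire, 2008, Theorems 2 and 3). We take this policy to be deterministic at unvisited states.

### 2.1. Counting Randomizations

A stationary policy has $\sum_s(|\{a:\pi_{sa}>0\}|-1)$ *randomizations*. With at most $m$ of them, it is deterministic in all but at most $m$ states.

A *section* is a set $Q$ of the form $\{y:Ay=c\}$, where $y$ ranges over probability vectors on a finite set $\Omega$. Products of vectors are taken coordinatewise. For $y\in Q$, let
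$$\mathcal T(y)=\{h\in\mathbb R^{\operatorname{supp}y}:A(yh)=0,\ \langle y,h\rangle=0\},\qquad \dim(y)=\dim\mathcal T(y).$$
Thus $\dim(y)$ is the dimension of the smallest face of $Q$ containing $y$.

For the section (1), only the constraints at visited states involve the support of $y$, and they imply the normalization. So $\dim(y)$ is at least $|\operatorname{supp}y|$ minus the number of visited states. In other words, *the policy realizing $y$ has at most $\dim(y)$ randomizations*.

### 2.2. Notation

We write $\hat x_m$ and $\hat x'_m$ for the empirical distributions of two independent samples, each of $m$ i.i.d. points from $x$. The symbol $\lesssim$ hides an absolute constant.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\circ$ is the entrywise product. For a symmetric matrix $W$ and a vector $w\ge0$, let
$$[W]_w=\operatorname{diag}(\sqrt w)\,W\operatorname{diag}(\sqrt w).$$

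## 3. Rounding Versus Sampling

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every section $Q$, every $x\in Q$ and every integer $m\ge1$, there is a random $y\in Q$ such that $\dim(y)\le m$ and $\operatorname{supp}y\subseteq\operatorname{supp}x$ always hold, and*
$$E\,\Phi(y-x)\le E\,\Phi\big(C(\hat x_m-\hat x'_m)\big)\tag{2}$$
*for every convex function $\Phi:\mathbb R^\Omega\to\mathbb R$.*

Linear functions $\Phi$ show that $Ey=x$. Powers of seminorms give the following.

**Corollary 1.** *Let $\pi$ be a stationary or mixed policy in a finite discounted MDP, with occupancy measure $x$. There is a random stationary policy $\pi'$ with at most $m$ randomizations such that, for every bounded reward class $\mathcal R$ and every $p\ge1$,*
$$\Big(E\sup_{R\in\mathcal R}|V_R(\pi')-V_R(\pi)|^p\Big)^{1/p}\le\frac{2C}{1-\gamma}\Big(E\sup_{R\in\mathcal R}|\langle R,\hat x_m-x\rangle|^p\Big)^{1/p}.$$

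*Proof.* Apply Theorem 1 to (1) with $\Phi(v)=\sup_R|\langle R,v\rangle|^p$, and use the triangle inequality. □

Here $\pi'$ is drawn once, and the left side measures the error of the individual policy drawn. If $\pi$ is an apprentice policy, its advantage over the expert is preserved up to this error.

For $k$ basis rewards in $[-1,1]$, the sampling error with $p=1$ is at most $\sqrt{2\ln(2k)/m}$. It can be much smaller. Suppose the rewards are indicators of disjoint regions, each of occupancy at most $1/m^2$. The expected number of sample pairs sharing a region is at most $1/2$, so the sampling error is at most $3/(2m)$, however many regions there are.

This example also shows that order $m$ randomizations are necessary for (2). Take one state and the uniform policy on $n\ge m^2$ actions. A policy with $d$ randomizations has $\|y-x\|_\infty\ge\frac1{d+1}-\frac1n$, while (2) requires $E\|y-x\|_\infty\le3C/m$.

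## 4. Main Theoretical Tools

We use four published results. Below, $L$ is an absolute constant. The symbols $\gamma_1,\gamma_2$ denote Talagrand's chaining functionals, which scale linearly with the metric.

**Fact 1** (Kiefer & Wolfowitz, 1960). *For a $D$-dimensional space of functions on a finite set, there is a probability vector $\mu_0$ such that $\langle h,h'\rangle_0=\langle hh',\mu_0\rangle$ is an inner product on the space, and every orthonormal basis satisfies $\sum_je_j(\omega)^2\le D$ for all $\omega$.*

**Fact 2** (Talagrand, 2021, Theorem 4.5.13). *If a process indexed by $\mathcal F$ satisfies*
$$\Pr(|Z_f-Z_{f'}|\ge u)\le2\exp\big(-\min\{u^2/d_2(f,f')^2,\ u/d_1(f,f')\}\big)$$
*for all $u>0$, then $E\sup|Z_f-Z_{f'}|\le L(\gamma_2(\mathcal F,d_2)+\gamma_1(\mathcal F,d_1))$.*

**Fact 3** (Bednorz & Martynek, 2022; see Talagrand, 2021, Theorem 6.8.3). *Let $\mathcal F$ be a countable class of functions with mean zero under $x$, and let $\Delta=E\sup_{\mathcal F}|\langle f,\hat x_m\rangle|$. Then $\mathcal F\subseteq\mathcal F_1+\mathcal F_2$, where $0\in\mathcal F_1$ and*
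$$\gamma_2(\mathcal F_1,L^2(x))\le L\sqrt m\,\Delta,\qquad\gamma_1(\mathcal F_1,L^\infty)\le Lm\Delta,\qquad E\sup_{\mathcal F_2}\langle|f|,\hat x_m\rangle\le L\Delta.$$

**Fact 4** (Park & Pham, 2024). *Let $\Gamma_p$ contain each element of a finite set $\Gamma$ independently with probability $p\in(0,1)$. Let $N(S)=\sup_f\sum_{i\in S}f_i$, over a class of nonnegative vectors, and suppose $0<EN(\Gamma_p)<\infty$. There is a family $\mathcal G$ of subsets with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$ such that every $S$ with $N(S)\ge L\,EN(\Gamma_p)$ contains a member of $\mathcal G$.*

We also need a new thinning lemma, which is proved in the Appendix. Write $f(S)=\sum_{i\in S}f_i$.

**Lemma 1.** *Let $S^0$ contain each element $i$ of a finite set $\Gamma$ independently with probability $q_i$. Let $H$ be symmetric with zero diagonal, and suppose $\|[H]_q\|$ and $\|[H\circ H]_q\|$ are at most $\eta^2$, where $0<\eta\le1/2$. For every $f\ge0$ one can choose $S\subseteq S^0$ such that*

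*(a) $E f(S^0\setminus S)\lesssim\sqrt\eta\,\langle f,q\rangle$;*

*(b) $|H_{ij}|\le1/2$ for all $i,j\in S$;*

*(c) $\sum_{\{i,j\}\subseteq G}(H_{ij}+H_{ij}^2)\le7|G|$ for every $G\subseteq S$.*

## 5. Doubling Walk Algorithm

From now on we restrict $\Omega$ to the support of $x$, and let $n=|\Omega|$.

The algorithm works in phases. A phase builds a vector $u\in\mathcal T(y)$ with $|u|\le1$, and replaces $y$ by $y(1+u)$ or $y(1-u)$ according to a fair coin. A matrix $K$ records the correlations between the relative changes of the coordinates.

The barrier is
$$\Psi(K,w)=\sum_{\varphi\in\{\tanh,\,-\tanh,\,\tanh^2\}}\operatorname{Tr}F\big([\varphi(K)]_w\big),\qquad F(s)=\frac{s^2}{1-s}.$$
Here $\varphi$ acts on entries, $F$ acts on eigenvalues, and $F(s)=\infty$ for $s\ge1$. We use two properties.

First, write $H=\tanh K$. If $\Psi(K,w)$ is finite, then
$$\|[H]_w\|<1\quad\text{and}\quad\|[H\circ H]_w\|<1.\tag{3}$$
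The second bound uses the fact that a symmetric matrix with nonnegative entries has norm equal to its largest eigenvalue.

Second, $\Psi$ is nondecreasing in $w$. Decreasing $w$ multiplies each matrix on both sides by a contraction. By the Courant–Fischer theorem, this moves its positive and negative eigenvalues toward zero.

Within a phase we follow both outcomes of the coin, and set
$$w^\pm=\beta y\,\frac{1+\sigma\pm u}{1+\sigma},\qquad\Psi^\pm=\Psi(K^\pm,w^\pm).$$
Each of the six matrices $M=[\varphi(K^\pm)]_{w^\pm}$ has an associated positive semidefinite matrix $X=MF'(M)$. Omitting those with $X=0$, define
$$\mu=\frac17\Big(y+\sum_X\frac{\operatorname{diag}X}{\operatorname{Tr}X}\Big).\tag{4}$$

In Algorithm 1, $C_0$ is a large absolute constant. The maximum step length $\delta_0>0$ is sufficiently small in terms of all the other parameters.

---

**Algorithm 1** Doubling walk

1. **Given:** $Q,x,m$. Let $d=C_0m$, and choose $T$ with $(3/4)^Tn\le d$.
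2. Initialize $y=x$, $K=0$, $\beta=m$.
3. **For** $t=T,\dots,1$, let $D_t=(5/4)^td$ and $\sigma=\sigma_t=(m/D_t)^{1/8}$. If $D=\dim(y)$ exceeds $D_t$, run the following phase.
   - Apply Fact 1 to $\mathcal T(y)$. Set $u=0$ and $K^\pm=K$.
   - **While** both $\Psi^\pm\le m$, and the space $\mathcal U=\{h\in\mathcal T(y):h=0\text{ where }|u|=1\}$ has dimension greater than $D/2$:
     - Diagonalize the form $\langle h^2,\mu\rangle$ on $\mathcal T(y)$ with respect to $\langle\cdot,\cdot\rangle_0$. Let $\mathcal V$ consist of the $h\in\mathcal U$ that satisfy $\langle h,u\rangle_0=0$ and lie in the span of the eigenvectors with eigenvalue at most 8.
     - Take an orthonormal basis $(e_j)$ of $\mathcal V$. Let $\delta\le\delta_0$ be the largest number with $|u\pm\delta e_j|\le1$ for all $j$.
     - Draw $h$ uniformly from $\{\pm e_j\}$, and let $g^\pm=\pm h/(1+\sigma\pm u)$.
     - Update $u\leftarrow u+\delta h$, $\ K^\pm\leftarrow K^\pm+\delta^2g^\pm(g^\pm)^\top$, $\ \beta\leftarrow\beta(1-\sigma\delta^2)$.
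   - If either $\Psi^\pm$ exceeds $m$, mark the run as *aborted*.
   - Draw a fair sign $\varsigma$. Update $y\leftarrow y(1+\varsigma u)$, $\ K\leftarrow K^\varsigma$, $\ \beta\leftarrow\beta/(1+\sigma)$. If the run is aborted, go to Step 4.
4. **Return:** $y$ and $K$.

---

By taking $C_0$ large, we can make $\sum_tt\sigma_t$ smaller than any prescribed constant. In the next two lemmas, expectations refer to one step, conditional on the past.

**Lemma 2.** *Each phase ends almost surely, and its steps satisfy $\sum\delta^2\le1$. In each step $|h|\le\sqrt n$, and for all $\omega$ and $z$,*
$$Eh_\omega^2\le4,\qquad E\langle z,h\rangle^2\le\frac{32}D\sum_{\omega\in\operatorname{supp}y}\frac{z_\omega^2}{\mu_\omega}.\tag{5}$$

*Proof.* Since $\mu$ has mass at most 1, Fact 1 shows that the form $\langle h^2,\mu\rangle$ has trace at most $D$. So at most $D/8$ eigenvalues exceed 8, and
$$\dim\mathcal V\ge D/2-D/8-1\ge D/4.$$
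Fact 1 now gives the bounds on $|h|$ and $Eh_\omega^2$. Also, $\sum_j\langle z,e_j\rangle^2$ is the maximum of $\langle z,h\rangle^2$ over unit vectors in $\mathcal V$. By Cauchy–Schwarz it is at most $8\sum z_\omega^2/\mu_\omega$, which proves (5).

Each step is orthogonal to $u$, so $\sum\delta^2=\langle u,u\rangle_0\le1$. This bounds the number of steps of length $\delta_0$. Each shorter step permanently fixes a new coordinate at $\pm1$ with probability at least $1/(2n)$. □

**Lemma 3.** *In each step, the expected increase of each of $\Psi^+$ and $\Psi^-$ is at most $\sigma m\delta^2$.*

*Proof.* Fix the sign and drop it from the notation. The step replaces $w$ by $w(1+\delta g)(1-\sigma\delta^2)$ and $K$ by $K+\delta^2gg^\top$.

Fix $\varphi$, and let $M=[\varphi(K)]_w$ and $N_0=[\varphi'(K)]_w$. Put
$$Y=M^2(I-M)^{-1},\qquad X'=M^2(3I-2M)(I-M)^{-2},$$
and note that $X=M^2(2I-M)(I-M)^{-2}$. Since $\|M\|<1$, we have $0\preceq Y\preceq X$ and $0\preceq X'\preceq2X$. Moreover $\operatorname{Tr}Y\le\Psi\le m$, and
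$$M(I-M)^{-1}=M+Y,\qquad M(I-M)^{-2}=M+X,\qquad F'(M)=2M+X'.$$

Define the symmetric bilinear form $B(U,N)=\sum_{i,j}U_{ij}N_{ij}E[g_ig_j]$. It is nonnegative when $U,N\succeq0$.

The barrier term equals $\operatorname{Tr}((I-P)^{-1}-I-P)$, where $P=\varphi(K)\operatorname{diag}(w)$. Expand the resolvent to second order in $\delta$. The linear term has mean zero, so the expected increase is
$$\delta^2\big[-\sigma\operatorname{Tr}X+B(M+X,M+Y)+B(2M+X',N_0)\big]+O(\delta^3).\tag{6}$$
The three terms come from the factor $1-\sigma\delta^2$, the factor $1+\delta g$, and the change in $K$. The remainder is uniform: $K$, $w$ and $g$ are bounded independently of $\delta_0$, and $\Psi\le m$ keeps all eigenvalues away from 1.

Since $|g|\le|h|/\sigma$, with $g/h$ determined by the past, (5) holds for $g$ with an extra factor $\sigma^{-2}$. We deduce three estimates.

(i) *If $0\preceq U\preceq2X$ and $N\succeq0$, then $B(U,N)\lesssim\operatorname{Tr}X\operatorname{Tr}N/(\sigma^2D)$.* Write $U\circ N$ as a sum of matrices $zz^\top$ and apply (5). This gives
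$$B(U,N)\le\frac{32}{\sigma^2D}\sum_\omega\frac{U_{\omega\omega}N_{\omega\omega}}{\mu_\omega},$$
and $U_{\omega\omega}/\mu_\omega\le14\operatorname{Tr}X$ by (4).

(ii) *If $0\preceq U\preceq2X$ and $N$ is symmetric, then $B(U,N)\lesssim\operatorname{Tr}X\,\|N\|_F/(\sigma^2\sqrt D)$.* Use $N\preceq\lambda I+N^2/\lambda$ with $\lambda=\|N\|_F/\sqrt D$. We have $B(U,I)\le8\operatorname{Tr}X/\sigma^2$, and (i) applies to $N^2$.

(iii) *If $W$ has entries in $[-1,1]$, then $B(U,[W]_w)\lesssim m\|U\|_F/(\sigma^2\sqrt D)$ for symmetric $U$.* By Cauchy–Schwarz, the left side is at most $\|U\|_F\,\|[Egg^\top]_w\|_F$. The latter matrix is positive semidefinite, with trace at most $4m/\sigma^2$. Since $w\le2my\le14m\mu$, (5) shows that its operator norm is $\lesssim m/(\sigma^2D)$.

Next, $w$ has mass $\beta\le m$, so (3) gives
$$\|[H]_w\|_F^2=\sqrt w^{\,\top}[H\circ H]_w\sqrt w\le m.$$
Hence $\|M\|_F\le\sqrt m$. The matrix $\varphi'(K)$ has entries $\pm(1-H_{ij}^2)$ or $2H_{ij}(1-H_{ij}^2)$, all in $[-1,1]$. Therefore
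$$N_0=c\sqrt w\sqrt w^{\,\top}+N_1,\qquad |c|\le1,\qquad\|N_1\|_F\le2\sqrt m.$$

Apply (i) to $B(X,Y)$ and $B(X',\sqrt w\sqrt w^{\,\top})$. Apply (ii) to $B(X,M)$, $B(Y,M)$ and $B(X',N_1)$. Apply (iii) to $B(M,M)$ and $B(M,N_0)$. As $\sqrt{m/D}\le\sigma^4$, the bracket in (6) is at most
$$-\sigma\operatorname{Tr}X+O(\sigma^2)(\operatorname{Tr}X+m),$$
with an absolute constant. For large $C_0$ this is at most $\sigma m/6$. Sum over the three choices of $\varphi$, and take $\delta_0$ small enough to absorb the remainder. □

Call a run *successful* if it is not aborted and returns $y$ with $\dim(y)\le600d$.

**Lemma 4.** *A run is successful with probability at least $0.98$. On a successful run, $\|[H]_y\|$ and $\|[H\circ H]_y\|$ are at most $2/m$.*

*Proof.* The final update of a phase gives $\beta y\le w^\varsigma$, so it does not increase the barrier. By Lemmas 2 and 3 and optional stopping, each $\Psi^\pm$ has expectation at most $m\sum_{r\ge t}\sigma_r$ when the loop of phase $t$ ends. (We count it as zero if that phase is not run.) By Markov's inequality, the probability of aborting is at most $2\sum_rr\sigma_r\le0.01$.

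Consider a phase that is not aborted. The number $\dim(y(1\pm u))$ is the dimension of the subspace of $\mathcal T(y)$ that vanishes on $\{u=\mp1\}$. These two subspaces intersect in $\mathcal U$, so their codimensions sum to at least $D/2$. The expected new dimension is therefore at most $3D/4$.

Let $n_t$ be the dimension after iteration $t$, or zero if the run has aborted. Whether or not phase $t$ is run,
$$En_t\le\tfrac34En_{t+1}+\tfrac14D_t.$$
Thus $En_1\le(3/4)^Tn+5d\le6d$, and $\Pr(n_1>600d)\le0.01$.

Finally, $\beta\ge m\prod_t\frac{1-\sigma_t}{1+\sigma_t}\ge m/2$, so the norm bounds follow from (3). □

**Lemma 5.** *The output satisfies $Ey=x$, and the following hold.*

*(a) If $\|f\|_\infty\le m$, then $E\exp\langle f,y-x\rangle\le\exp(\langle f^2,x\rangle/m)$.*

*(b) For any $\omega_1,\dots,\omega_j\in\Omega$, with repetitions allowed,*
$$E\Big[\prod_l\frac{y_{\omega_l}}{x_{\omega_l}}\,\exp\Big(-\sum_{l<l'}K_{\omega_l\omega_{l'}}\Big)\Big]\le2^j.$$

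*Proof.* The fair signs give $Ey=x$. The loop does not use $\varsigma$, so we may draw $\varsigma$ at the start of each phase and condition on it.

(a) Let $y$ be the point at the start of phase $t$, and suppose $\|f\|_\infty\le2m$. For small $\delta_0$, symmetry of $h$, (5) and $\mu\ge y/7$ give
$$E\exp(\varsigma\delta\langle fy,h\rangle)\le1+\delta^2E\langle fy,h\rangle^2\le\exp\big(224\,\delta^2\langle f^2,y\rangle/D_t\big).$$
Since $\sum\delta^2\le1$, the point $y'$ at the end of the phase satisfies
$$E\exp\langle f,y'\rangle\le\exp\langle f+224f^2/D_t,\ y\rangle.$$
This also holds for a phase that is not run.

Now let $\|f\|_\infty\le m$, and define $f_0=f$ and $f_t=f_{t-1}+224f_{t-1}^2/D_t$. Since $\sum1/D_t\le4/d$, induction gives $0\le f_t-f\le f^2/m$ and $|f_t|\le2|f|$ for large $C_0$. Applying the last display for $t=1,\dots,T$ proves (a).

(b) In one step put $a_l=\delta g^\varsigma_{\omega_l}$. From $\log(1+a)\le a-a^2/2+|a|^3$ and $\cosh s\le e^{s^2/2}$ we get
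$$\tfrac12\prod_l(1+a_l)+\tfrac12\prod_l(1-a_l)\le\exp\Big(\sum_{l<l'}a_la_{l'}+\sum_l|a_l|^3\Big).$$
The pair sum is the increment of $\sum_{l<l'}K^\varsigma_{\omega_l\omega_{l'}}$, and it is the same for $h$ and $-h$. So the running product of $\prod_l(1+a_l)$, divided by the running product of the right sides, is a supermartingale.

Over one phase, the product of the factors $1+a_l$ is
$$\frac{1+\sigma+\varsigma u_{\omega_l}}{1+\sigma}\ge e^{-\sigma}(1+\varsigma u_{\omega_l}),$$
and the terms $|a_l|^3$ sum to at most $\sigma$ for small $\delta_0$. The expectation in (b) is thus at most $\exp(2j\sum_t\sigma_t)\le2^j$. □

## 6. From the Walk to Convex Domination

### 6.1. Nonnegative Classes

**Lemma 6.** *There is an absolute constant $C_1$ such that, for every bounded class $\mathcal P$ of nonnegative functions, the probability that the run is successful and*
$$\sup_{f\in\mathcal P}\langle f,y\rangle>C_1\,E\sup_{f\in\mathcal P}\langle f,\hat x_m\rangle$$
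*is at most $0.12$.*

*Proof.* Let $\Lambda=mE\sup_f\langle f,\hat x_m\rangle$, which we may assume is positive.

*Truncation.* Let $\bar f=\sup_{\mathcal P}f$, and let $Z$ be the maximum of $\bar f$ on an $m$-sample. Then $EZ\le\Lambda$. For $s\ge2\Lambda$ we have $\Pr(Z>s)\le1/2$, and hence
$$\Pr(Z>s)\ge m\,x(\bar f>s)\big(1-x(\bar f>s)\big)^{m-1}\ge\tfrac m2\,x(\bar f>s).$$
Integrating gives $\langle\bar f\mathbf 1_{\bar f>2\Lambda},x\rangle\le2\Lambda/m$. Since $Ey=x$, the coordinates with $\bar f>2\Lambda$ contribute at most $100\Lambda/m$, except with probability $0.02$. We set all functions to zero on these coordinates. We may assume that the resulting class is not identically zero.

*A sample from $y$.* Fix $0<p<\min_\omega x_\omega$ and a small absolute constant $a$. Let $\Gamma$ contain $n_\omega=\lceil mx_\omega/p\rceil$ copies of each $\omega$, and extend all functions and matrices to the copies. Let $N(S)=\sup_{\mathcal P}f(S)$.

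We claim that $EN(\Gamma_p)\le3\Lambda$. By convexity, replacing the Bernoulli selectors with Poisson variables of the same mean can only increase the expectation. The resulting Poisson sample has intensity at most $2mx$. A sample of intensity $2mx$ splits into, on average, at most three groups of at most $m$ i.i.d. points. This proves the claim.

On a successful run, let $S^0$ contain each copy $i$ of $\omega$ independently with probability
$$q_i=amy_\omega/n_\omega\le ap\,y_\omega/x_\omega\le a.$$
Passing to copies preserves the nonzero eigenvalues of $[H]_{amy}$ and $[H\circ H]_{amy}$. Zeroing the diagonal then changes the norms by at most $a$. By Lemma 4, Lemma 1 applies with $\eta^2=3a$.

Let $\mathcal B$ be the event that the run is successful and some $f\in\mathcal P$ has $\langle f,y\rangle>C'\Lambda/m$, where $C'$ is a large constant. On $\mathcal B$, choose such an $f$ and let $S$ be given by Lemma 1. Otherwise let $S=\emptyset$.

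*The set $S$ is rarely heavy.* We have $\operatorname{artanh}s\le s+s^2$ for $|s|\le1/2$. So $G\subseteq S$ implies $\sum_{\{i,j\}\subseteq G}K_{ij}\le7|G|$. For each fixed nonempty $G$, Lemma 5(b) gives
$$\Pr(G\subseteq S)\le E\Big[\prod_{i\in G}q_i\,\exp\Big(7|G|-\sum_{\{i,j\}\subseteq G}K_{ij}\Big)\Big]\le(2e^7ap)^{|G|}\le(p/10)^{|G|}.$$
The family in Fact 4 does not contain the empty set. A union bound over it shows that $\Pr(N(S)\ge3L\Lambda)\le1/20$.

*On $\mathcal B$, the set $S$ is often heavy.* Given a run in $\mathcal B$, the variable $f(S^0)$ has mean $W=\langle f,q\rangle>aC'\Lambda$ and variance at most $2\Lambda W$. Choose $a$ small and then $C'$ large. By Lemma 1(a) and the inequalities of Markov and Chebyshev, each of the events
$$f(S^0\setminus S)>W/4,\qquad f(S^0)<3W/4$$
has probability at most $1/4$. So $N(S)\ge W/2\ge3L\Lambda$ with probability at least $1/2$.

It follows that $\Pr(\mathcal B)\le1/10$. Take $C_1=C'+100$. □

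### 6.2. Seminorms

**Lemma 7.** *There is an absolute constant $C_2$ such that, for every section $Q$, $x\in Q$, integer $m\ge1$ and seminorm $\|\cdot\|_*$, some $y\in Q$ satisfies*
$$\dim(y)\le m-1,\qquad\|y-x\|_*\le C_2\,E\|\hat x_m-x\|_*.$$

*Proof.* Let $\Delta_m=E\|\hat x_m-x\|_*$. Write the seminorm as $\sup_{\mathcal F}|\langle f,\cdot\rangle|$ with $\mathcal F$ countable. We evaluate it only on vectors with sum zero, so we may center every $f$ under $x$. With the decomposition of Fact 3, the output of Algorithm 1 satisfies
$$\|y-x\|_*\le\sup_{\mathcal F_1}|\langle f,y-x\rangle|+\sup_{\mathcal F_2}\langle|f|,y\rangle+\sup_{\mathcal F_2}\langle|f|,x\rangle.$$

Lemma 5(a) implies, for every $f$,
$$\Pr(|\langle f,y-x\rangle|\ge s)\le2\exp\Big(-\min\Big\{\frac{ms^2}{4\langle f^2,x\rangle},\frac{ms}{2\|f\|_\infty}\Big\}\Big).$$
By Fact 2, the first term has expectation $\lesssim\Delta_m$. Lemma 6 controls the second term. The third is at most $L\Delta_m$ by Jensen's inequality. By Lemma 4 and Markov's inequality, some run therefore has
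$$\dim(y)\le600C_0m,\qquad\|y-x\|_*\lesssim\Delta_m.$$

It remains to rescale $m$. By Jensen's inequality, $m\Delta_m$ is nondecreasing. If $m'=\lfloor(m-1)/(600C_0)\rfloor\ge1$, apply the above with $m'$ and use $\Delta_{m'}\le(m/m')\Delta_m$.

Otherwise $m$ is bounded by an absolute constant. Write $x$ as the mean of a random vertex $v$ of $Q$, and draw one point from $v$. That point has distribution $x$, so Jensen's inequality gives $E\|v-x\|_*\le\Delta_1\le m\Delta_m$. Some vertex therefore suffices. □

### 6.3. All Convex Functions at Once

*Proof of Theorem 1.* Let $Z=\hat x_m-\hat x_m'$ and $C=3C_2$. The set $\Sigma=\{y\in Q:\dim(y)\le m\}$ is compact. We first show that every convex $\Phi$ satisfies
$$\min_{y\in\Sigma}\Phi\big((y-x)/C\big)\le E\Phi(Z).\tag{7}$$

Let $z$ be a subgradient of $\Phi$ at 0, and put $\Phi_0(v)=\Phi(v)-\Phi(0)-\langle z,v\rangle\ge0$. Fix $\lambda>E\Phi_0(Z)$, and let $\|\cdot\|_*$ be the seminorm with unit ball
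$$\{v:\Phi_0(v)\le\lambda,\ \Phi_0(-v)\le\lambda\}.$$
Convexity gives $\|v\|_*\le1+(\Phi_0(v)+\Phi_0(-v))/\lambda$. Since $Z$ is symmetric,
$$E\|\hat x_m-x\|_*\le E\|Z\|_*\le3.$$

Apply Lemma 7 to the section $Q\cap\{y:\langle z,y-x\rangle=0\}$. Removing the extra constraint raises the face dimension by at most one. We obtain $y\in\Sigma$ with $\langle z,y-x\rangle=0$ and $\Phi_0((y-x)/C)\le\lambda$. Since $EZ=0$, letting $\lambda$ decrease to $E\Phi_0(Z)$ proves (7).

Given finitely many convex functions, (7) applies to each of their convex combinations. By the minimax theorem, one distribution on $\Sigma$ satisfies $E\Phi((y-x)/C)\le E\Phi(Z)$ for all of them. The distributions on $\Sigma$ form a weakly compact set, and each such condition is closed. Hence one distribution satisfies the condition for every convex $\Phi$. Replacing $\Phi(v)$ by $\Phi(Cv)$ gives (2). □

## 7. Conclusion and Future Work

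Whatever accuracy $m$ independent state-action samples achieve on a class of rewards, a stationary policy with $m$ randomizations achieves up to a constant factor. The argument uses only that occupancy measures form a section of a simplex. Any further linear equalities, such as the exact values of selected basis rewards, can be preserved at the price of one more randomization each.

Several questions remain. Algorithm 1 does not look at the rewards, but we have not analyzed its running time, and the distribution in Theorem 1 comes from a compactness argument. Our constant is large. We also do not know whether scaling and symmetrization can be dropped, that is, whether $O(m)$ randomizations allow $E\Phi(y)\le E\Phi(\hat x_m)$ for all convex $\Phi$.

## 8. Appendix

Here we prove Lemma 1. Let $\xi_i$ indicate whether $i\in S^0$, let $\xi'$ be an independent copy of $\xi$, and let $\varepsilon_i$ be independent fair signs. We use the contraction inequality with an offset (Meir & Zhang, 2003): for 1-Lipschitz functions $\psi_j$ and any function $\Pi$ of the index $\zeta$,
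$$E\sup_\zeta\Big[\sum_j\varepsilon_j\psi_j(v_j(\zeta))-\Pi(\zeta)\Big]\le E\sup_\zeta\Big[\sum_j\varepsilon_jv_j(\zeta)-\Pi(\zeta)\Big].$$

*Proof of Lemma 1.* Discard the points with $f_i=0$, and round the other weights up to powers of two. This affects (a) by at most a factor of two. Let $W=\langle f,q\rangle$. We delete points in four steps, each of which removes expected weight $\lesssim\sqrt\eta\,W$.

**Step 1: large rows.** Let $\rho_i=\sum_jq_jH_{ij}^2\sqrt{f_j/f_i}$. The bound on $[H\circ H]_q$ gives $\sum_iq_if_i\rho_i\le\eta^2W$. Delete from $\Gamma$ all $i$ with $\rho_i>\eta$, at expected cost at most $\eta W$. The norm bounds still hold on the remaining points.

Let $\Gamma_\ell$ be the remaining points of weight $2^\ell$, which we call level $\ell$. Put $S_\ell=S^0\cap\Gamma_\ell$ and $\nu_\ell=\sum_{\Gamma_\ell}q_i$. Subscripts such as $<\ell$ denote unions of levels. Define
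$$r_{i\ell}=\sum_{j\in\Gamma_\ell}q_jH_{ij}^2,\qquad\hat r_{i\ell}=\sum_{j\in\Gamma_\ell}\xi_jH_{ij}^2.$$
Then
$$r_{i\ell}\le\eta2^{-t/2}\qquad\text{for }i\in\Gamma_{\ell-t},\ t\ge0.\tag{8}$$

**Step 2: large sampled rows.** For $i\in\Gamma_{\ell-t}$ with $t\ge1$, let
$$c_{i\ell}=2^{-t}+2t\sqrt{\hat r_{i\ell}+r_{i\ell}}.$$
Delete $i\in S_{\ell_0}$ if $\sum_{\ell\ge\ell_0}\hat r_{i\ell}>1/4$ or $\sum_{\ell>\ell_0}c_{i\ell}>2$. These sums do not depend on $\xi_i$. By (8) and Markov's inequality, a sampled point is deleted with probability $\lesssim\sqrt\eta$.

The survivors satisfy (b). Charging each pair to a point of lower or equal weight, every set $G$ of survivors satisfies
$$\sum_{\{i,j\}\subseteq G}H_{ij}^2\le|G|/4.\tag{9}$$

**Step 3: pairs within a level.** We follow the cut-norm argument of Rudelson & Vershynin (2007). Let $\|U\|_\square=\max a^\top Ub$, over vectors with entries in $[-1,1]$. Since $\|\operatorname{diag}(\xi)U\|_\square=\max_b\sum_i\xi_i|(Ub)_i|$, symmetrization and contraction give
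$$E\|\operatorname{diag}(\xi)U\|_\square\le\|\operatorname{diag}(q)U\|_\square+2\sum_j\Big(\sum_iq_iU_{ij}^2\Big)^{1/2}.\tag{10}$$

Let $H^\ell$ be the restriction of $H$ to $\Gamma_\ell$. It has zero diagonal, so decoupling by a random bipartition gives
$$E\|\operatorname{diag}(\xi)H^\ell\operatorname{diag}(\xi)\|_\square\le4E\|\operatorname{diag}(\xi)H^\ell\operatorname{diag}(\xi')\|_\square.$$
Apply (10) to the rows and then to the columns. By (8) and the bound on $[H]_q$, the right side is at most $4(\eta^2+4\sqrt\eta)\nu_\ell$.

Delete a maximal family of disjoint sets $G_r\subseteq S_\ell$ with $\mathbf 1_{G_r}^\top H\mathbf 1_{G_r}>|G_r|$. Evaluate the quadratic form at $\sum_r\varepsilon_r\mathbf 1_{G_r}$ and average over the signs. This shows that $\sum_r|G_r|$ is at most the sampled norm above. The total expected cost is therefore $\lesssim\sqrt\eta\sum_\ell2^\ell\nu_\ell\le\sqrt\eta\,W$. Every set $G$ of survivors satisfies
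$$\sum_{\{i,j\}\subseteq G,\ f_i=f_j}H_{ij}\le|G|/2.\tag{11}$$

**Step 4: pairs in different levels.** Write $\|b\|_\ell^2=\sum_{\Gamma_\ell}q_ib_i^2$. Let $\tau_t=2^{-t/4}/25$, so that $\sum_{t\ge1}\tau_t\le1/4$. Let $\psi(s)=(|s|-1)_+$, and note that $\psi(s)\le s^2/4$.

Fix $\ell$. For $a\in[-1,1]^{S_{<\ell}}$ and $b\in\mathbb R^{\Gamma_{>\ell}}$, extended by zero, define
$$v=H(a+qb),\qquad\Pi_\ell(a,b)=\sum_ic_{i\ell}|a_i|+\sum_{t\ge1}\tau_t\|b\|_{\ell+t}^2,$$
$$\Theta_\ell=\sup_{a,b}\Big[\sum_{j\in S_\ell}\psi(v_j)-\tfrac14\|v\|_\ell^2-\Pi_\ell(a,b)\Big].$$

We bound $E\Theta_\ell$, first conditioning on $S_{<\ell}$. Let $s_i^2=\sum_{j\in\Gamma_\ell}(\xi_j+\xi_j')H_{ij}^2$. Let $\Pi'$ be $\Pi_\ell$ with $c_{i\ell}$ replaced by $2ts_i$ for $i\in S_{\ell-t}$. Jensen's inequality gives $E_{\xi'}\Pi'\le\Pi_\ell$, and so
$$\Theta_\ell\le E_{\xi'}\sup_{a,b}\Big[\sum_{j\in\Gamma_\ell}(\xi_j-\xi'_j)\psi(v_j)-\Pi'(a,b)\Big].$$

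The penalty $\Pi'$ is unchanged when any $\xi_j$ is exchanged with $\xi_j'$. We may therefore insert random signs, and then remove $\psi$ by contraction. Put $Z_i=\sum_{j\in\Gamma_\ell}\varepsilon_j(\xi_j-\xi_j')H_{ij}$. Maximizing explicitly over $a$ and $b$ gives
$$E\Theta_\ell\le\sum_{t\ge1}E\Big[\sum_{i\in S_{\ell-t}}(|Z_i|-2ts_i)_++\frac{\|Z\|_{\ell+t}^2}{4\tau_t}\Big].$$

By Hoeffding's inequality, $E_\varepsilon(|Z_i|-2ts_i)_+\le s_ie^{-2t^2}$, and $Es_i\le\sqrt{2\eta}$ by (8). Also by (8),
$$E\|Z\|_{\ell+t}^2\le2\sum_{j\in\Gamma_\ell}q_jr_{j,\ell+t}\le2\eta2^{-t/2}\nu_\ell.$$
Thus $E\Theta_\ell\lesssim\sqrt\eta\sum_{t\ge0}e^{-2t^2}\nu_{\ell-t}$, and
$$\sum_\ell2^\ell E\Theta_\ell\lesssim\sqrt\eta\,W.\tag{12}$$

Call a triple $(J,G,b)$, with $J\subseteq S_\ell$ and $G\subseteq S_{<\ell}$, *violating* if $v=H(\mathbf 1_G+qb)$ satisfies
$$\sum_{j\in J}|v_j|>2|J|+\tfrac14\|v\|_\ell^2+2\Pi_\ell(\mathbf 1_G,b).\tag{13}$$
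Choose a maximal family of violating triples $(J_r,G_r,b_r)$ whose sets are pairwise disjoint, and delete all these sets. The family is finite, since each $J_r$ is nonempty.

To bound the cost, substitute $a=\sum_r\varepsilon_r\mathbf 1_{G_r}$ and $b=\sum_r\varepsilon_rb_r$ into the definition of $\Theta_\ell$, and average over the signs. The two subtracted terms become the sums of their values on the individual triples. If $v^r$ is the vector of triple $r$, then $E\psi(v_j)\ge|v^r_j|-1$ by convexity. Hence
$$\Theta_\ell\ge\sum_r\big(|J_r|+\Pi_\ell(\mathbf 1_{G_r},b_r)\big)\ge2^{-\ell}\sum_rf(J_r\cup G_r),$$
where we used $c_{i\ell}\ge2^{-\ell}f_i$. By (12), doing this for every $\ell$ has expected cost $\lesssim\sqrt\eta\,W$.

**Completing the proof.** Let $S$ be the points that survive all four steps. We have proved (a) and (b). For (c), fix $G\subseteq S$, and let $U_{ji}=H_{ji}\mathbf 1_{f_j>f_i}$. Define $b\in\mathbb R^\Gamma$ by
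$$b=U\mathbf 1_G+U^\top(qb).\tag{14}$$
This determines $b$ one level at a time, starting with the highest.

On $\Gamma_\ell$, the vector $b$ agrees with the vector $v$ of the triple $(G\cap\Gamma_\ell,\ G\cap\Gamma_{<\ell},\ b|_{\Gamma_{>\ell}})$. By maximality, this triple is not violating. Sum the reverse of (13) over $\ell$, and use the bound $\sum_\ell c_{i\ell}\le2$ from Step 2. This gives
$$\mathbf 1_G^\top b\le6|G|+\tfrac34\langle b^2,q\rangle.$$

The matrix $U+U^\top$ is $H$ minus its diagonal blocks, so $(qb)^\top U(qb)\le\eta^2\langle b^2,q\rangle$. Using (14) twice,
$$\mathbf 1_G^\top U\mathbf 1_G=\mathbf 1_G^\top b-\langle b^2,q\rangle+(qb)^\top U(qb)\le6|G|+\big(\eta^2-\tfrac14\big)\langle b^2,q\rangle\le6|G|.$$
The left side is the sum of $H_{ij}$ over the pairs in $G$ that lie in different levels. Adding (9) and (11) proves (c). □
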